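\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\ri}{ri}
\newcommand{\step}[1]{\medskip\underline{\emph{Step #1.}}}

\begin{document}
\title{\Large\textbf{Exact Convergence Thresholds for Overrelaxed Projection Methods under Bounded Linear Regularity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Slowly vanishing overrelaxations $r_k\downarrow0$ make projection methods terminate when the solution set has an interior point. We determine which such sequences preserve convergence when it has none. The answer depends on the dimension. With metric projections, intermittent control and the usual bounds on relaxations and weights, the method converges for every boundedly linearly regular problem in $\mathbb R^n$, $n\geq4$, if and only if $\sum_k k^{-1}(kr_k^2)^{(n-1)/(n-3)}<\infty$. In $\mathbb R^3$ the exact condition is $r_k=O(k^{-1/2})$, in the plane there is no condition, and in an infinite-dimensional Hilbert space it is $\sum_kr_k^2<\infty$. If the condition fails, the cyclic method for seven suitable sets has a whole segment of cluster points. On the other hand, every sequence $r_k\downarrow0$ gives convergence in $\mathbb R^n$ when some solution lies in the relative interior of each nonpolyhedral set.
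\end{abstract}

\section{Introduction}
Let $Q$ and $C_i$, $i\in I:=\{1,\ldots,m\}$, be closed and convex subsets of a real Hilbert space $\mathcal H$. The convex feasibility problem is to
\begin{equation}\label{cfp}
 \text{find}\quad x\in F:=C\cap Q,\qquad\text{where}\quad C:=\bigcap_{i\in I}C_i .
\end{equation}
We always assume that $F\neq\emptyset$. Ordinary projection methods approach $F$, but they may never enter it. A classical remedy is to travel an additional distance $r_k$ beyond each projection. Put $\nu_i(x):=(x-P_{C_i}(x))/d(x,C_i)$ for $x\notin C_i$ and $\nu_i(x):=0$ for $x\in C_i$. The method is
\begin{equation}\label{method}
 x_0\in Q,\qquad x_{k+1}:=P_Q\Big(x_k-\alpha_k\sum_{i\in I_k}\lambda_{i,k}\big(d(x_k,C_i)+r_k\big)\nu_i(x_k)\Big),
\end{equation}
where $\emptyset\ne I_k\subset I$ and $\sum_{i\in I_k}\lambda_{i,k}=1$. This is the method of Kolobov, Reich and Zalas \cite{KRZ21} with metric projections and with overrelaxation functionals equal to one. Throughout the paper the \emph{overrelaxations} $r_k$ are positive and nonincreasing and tend to zero, which we write as $r_k\downarrow0$. We also assume throughout that, for some $\varepsilon\in(0,1]$ and some integer $s\geq1$,
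\begin{equation}\label{standing}
 \alpha_k\in[\varepsilon,2-\varepsilon],\qquad \lambda_{i,k}\geq\varepsilon,\qquad I_k\cup\ldots\cup I_{k+s-1}=I\qquad\text{for all }k\text{ and }i\in I_k.
\end{equation}

Most of the literature on such methods assumes that $\interior(C)\cap Q\neq\emptyset$, or Slater's condition, and proves that a solution is reached in finitely many steps. The usual requirement is $\sum_kr_k=\infty$; see \cite{CCP11,DePI88,IM86,KRZ20}, and \cite{BBILS,GBH26} for circumcentered variants. Some results in \cite{BWWX15,Pol01} ask for $\sum_kr_k^2=\infty$. In \cite[Theorem 3.1]{KRZ21} it suffices that $r_k$ decay more slowly than every geometric sequence.

Often one does not know in advance whether an interior point exists. If it does not, then the overrelaxations may act forever, and Fej\'er monotonicity is lost. For this reason \cite{KRZ21} advocates summable overrelaxations: by \cite[Theorem 4.1]{KRZ21}, the condition $\sum_kr_k<\infty$ guarantees weak convergence without any constraint qualification. We know of no necessary condition in the literature. Recent related work includes examples of the failure of a generalized perceptron algorithm without Slater's condition \cite{BT26} and boundedness theorems for relaxed projections onto affine subspaces and half-spaces \cite{RC26}.

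In this paper we determine how large the overrelaxations may be. Our main result, Theorem \ref{thm:main}, says that method \eqref{method} converges for every boundedly linearly regular problem in a space of dimension $n$ if and only if
\begin{equation}\label{threshold}
\begin{array}{ll}
 \text{(no condition)} & \text{when } n\leq2,\\[4pt]
 \sup_k kr_k^2<\infty & \text{when } n=3,\\[4pt]
 \sum_{k\geq1}k^{-1}\big(kr_k^2\big)^{\frac{n-1}{n-3}}<\infty\qquad & \text{when } 4\leq n<\infty,\\[6pt]
 \sum_k r_k^2<\infty & \text{when } n=\infty .
\end{array}
\end{equation}
These conditions become strictly stronger with each dimension $n\geq3$. For example, the choice $r_k=1/\sqrt{k+1}$ works for all such problems in $\mathbb R^3$ and fails for one in $\mathbb R^4$. The failure is not caused by poor conditioning or by unboundedness. In our examples the sets are linearly regular, $F$ is a segment, $d(x_k,F)\to0$, and every point of $F$ is a cluster point (Theorem \ref{thm:div}).

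It was asked in \cite[Remark 3.3]{KRZ21} whether the interior can be replaced by another interiority notion. Finite convergence does not survive the passage to relative interiors, because the iterates can jump across a single hyperplane forever. We show that a different benefit does remain in $\mathbb R^n$. If some solution lies in the relative interior of each nonpolyhedral set, then the method converges for \emph{every} sequence $r_k\downarrow0$ (Theorem \ref{thm:conv}). This covers all consistent finite systems of linear equations and inequalities. None of our convergence results assumes that the trajectory is bounded.

The sufficiency of $\sum_kr_k^2<\infty$ follows from a standard quasi-Fej\'er argument, as in \cite{AIS98,Com01}. The new parts are the finite-dimensional sufficient conditions and the necessity. For the former, we show that a step of size $r$ moves the iterate along $F$, away from a given point of $\ri F$, by at most about $\sigma(r)r^2$, where the numbers $\sigma(2^{-j})$ belong to $\ell^{(n-1)/2}$. The proof uses the mean width of nested convex sets as a potential. This device comes from the theory of self-contracted curves \cite{DDDL15,MP91}, and the accompanying estimate for support functions is of the type studied in \cite{Vit85}. We apply both to sets of approximate normals. For the necessity, we attain the same exponent by cutting caps off a convex body, and we use the overrelaxations themselves to steer the iterates toward the required cap. Oscillation along a segment has been produced scale by scale before, for other algorithms; see \cite{BP22,CRW19}.

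Our results have three limitations. They concern metric projections rather than general cutters. The necessity statement uses seven sets, and we make no claim for fewer. Finally, for arbitrary consistent problems in $\mathbb R^n$, without regularity, we prove only that \eqref{threshold} is necessary and that $\sum_kr_k^2<\infty$ is sufficient. For $n\geq4$ this still settles the case of all powers $r_k=(k+1)^{-\beta}$ (Corollary \ref{cor:power}).

Section \ref{sec:prelim} contains the basic estimates and two geometric lemmas. Convergence is proved in Section \ref{sec:conv} and divergent trajectories are constructed in Section \ref{sec:div}. The two parts are combined in Section \ref{sec:main}.

\section{Preliminaries}\label{sec:prelim}
We put $C_0:=Q$. We write $B(x,\rho)$ for a closed ball, $\ri A$ for the relative interior of a convex set $A$, and $N_A(p):=\{w\colon\langle w,a-p\rangle\leq0\text{ for all }a\in A\}$ for the normal cone of $A$ at $p\in A$.

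\subsection{Regular sets}
\begin{definition}[see \cite{BB96}]
The family $\{C_0,\ldots,C_m\}$ is
\begin{enumerate}[(i)]
\item \emph{boundedly regular} if $\max_id(y_k,C_i)\to0$ implies $d(y_k,F)\to0$ for each bounded sequence $\{y_k\}$;
\item \emph{boundedly linearly regular} if for each bounded set $S$ there is $\kappa>0$ such that $d(x,F)\leq\kappa\max_id(x,C_i)$ for all $x\in S$;
\item \emph{linearly regular} if a single $\kappa$ works on all of $\mathcal H$.
\end{enumerate}
\end{definition}

\begin{lemma}[{\cite[Corollary 3]{BBL99}}]\label{lem:BBL}
If $\mathcal H=\mathbb R^n$ and some point of $F$ lies in the relative interior of each nonpolyhedral set among $C_0,\ldots,C_m$, then this family is boundedly linearly regular.
\end{lemma}

\subsection{Decay conditions}
\begin{definition}
For $1\leq q<\infty$, we say that $\{r_k\}$ satisfies \emph{condition} $(S_q)$ if $\sum_{k\geq1}k^{-1}(kr_k^2)^q<\infty$. It satisfies $(S_\infty)$ if $\sup_kkr_k^2<\infty$.
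\end{definition}
Thus $(S_1)$ is square summability, and $(S_q)$ means membership in the Lorentz space $\ell^{2,2q}$. We use the standard dyadic description of this space. Set
\begin{equation}\label{Ej}
 E_j:=4^{-j}\,\#\{k\colon 2^{-j-1}<r_k\leq2^{-j}\},\qquad j=0,1,2,\ldots
\end{equation}

\begin{lemma}\label{lem:dyadic}
Condition $(S_q)$ holds if and only if $\{E_j\}\in\ell^q$. In particular, it becomes weaker as $q$ grows.
\end{lemma}
\begin{proof}
Let $K_j:=\#\{k\colon r_k>2^{-j-1}\}$. Then $4^{-j}K_j=4^{-j}\#\{k\colon r_k>1\}+\sum_{i\leq j}4^{i-j}E_i$. By Young's inequality, $\{E_j\}\in\ell^q$ if and only if $\{4^{-j}K_j\}\in\ell^q$. By monotonicity, $k<K_j$ if and only if $2^{-j}<2r_k$. Hence for $q<\infty$ we have, up to factors depending only on $q$,
\[
 \sum_j4^{-jq}K_j^q\asymp\sum_j4^{-jq}\sum_{k<K_j}(k+1)^{q-1}\asymp\sum_k(k+1)^{q-1}\min\{1,r_k\}^{2q}.
\]
In the same way, $\sup_j4^{-j}K_j\asymp\sup_k(k+1)\min\{1,r_k\}^2$.
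\end{proof}

\subsection{Basic estimates}
Let $\{x_k\}$ be defined by \eqref{method}. For $i\in I_k$, put
\[
 w_{i,k}:=\alpha_k\lambda_{i,k}\big(d(x_k,C_i)+r_k\big)\nu_i(x_k),\qquad p_{i,k}:=P_{C_i}(x_k).
\]
Put also $\hat x_k:=x_k-\sum_{i\in I_k}w_{i,k}$, $w_{0,k}:=\hat x_k-x_{k+1}$ and $p_{0,k}:=x_{k+1}$. Then
\begin{equation}\label{decomp}
 x_{k+1}=x_k-\sum_{i\in I_k\cup\{0\}}w_{i,k},\qquad w_{i,k}\in N_{C_i}(p_{i,k}).
\end{equation}
Finally, let $\ell_k:=\sum_{i\in I_k\cup\{0\}}\|w_{i,k}\|$ and $L_k:=\ell_k+\ldots+\ell_{k+s-1}$.

\begin{lemma}\label{lem:basic}
Let $c_1:=\varepsilon/(16s)$ and $c_2:=4s/\varepsilon$. For all $z\in F$ and all $k$,
\begin{align}
 \|x_{k+1}-z\|^2&\leq\|x_k-z\|^2-\tfrac{\varepsilon}{16}\ell_k^2+\tfrac4\varepsilon r_k^2,\label{onestep}\\
 \|x_{k+s}-z\|^2&\leq\|x_k-z\|^2-c_1L_k^2+c_2r_k^2.\label{window}
\end{align}
Moreover, if $k\leq l<k+s$, $i\in I_l\cup\{0\}$ and $k\leq l'\leq k+s$, then
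\begin{equation}\label{near}
 \|p_{i,l}-x_{l'}\|\leq2\varepsilon^{-2}L_k,\qquad\text{and hence}\qquad\max_{0\leq j\leq m}d(x_{l'},C_j)\leq2\varepsilon^{-2}L_k.
\end{equation}
\end{lemma}
\begin{proof}
For $i\in I_k$, let $\mu_i:=\|w_{i,k}\|/\lambda_{i,k}$. If $x_k\notin C_i$, then $\langle\nu_i(x_k),x_k-z\rangle\geq d(x_k,C_i)=\mu_i/\alpha_k-r_k$. Since $2/\alpha_k-1\geq\varepsilon/2$, we obtain
\[
 \|x_k-\mu_i\nu_i(x_k)-z\|^2\leq\|x_k-z\|^2-\tfrac\varepsilon2\mu_i^2+2\mu_ir_k\leq\|x_k-z\|^2-\tfrac\varepsilon4\mu_i^2+\tfrac4\varepsilon r_k^2.
\]
This is also true if $x_k\in C_i$, since then $\mu_i=0$. Because $x_k\in Q$, we have $\|w_{0,k}\|\leq\|\hat x_k-x_k\|$. Therefore $\ell_k\leq2\sum_i\lambda_{i,k}\mu_i$ and $\ell_k^2\leq4\sum_i\lambda_{i,k}\mu_i^2$. Now \eqref{onestep} follows from the convexity of $\|\cdot\|^2$ and the nonexpansivity of $P_Q$. Summation and the Cauchy--Schwarz inequality give \eqref{window}.

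Any two of the points $x_k,\ldots,x_{k+s}$ are within $L_k$ of each other, and $\|p_{i,l}-x_l\|\leq\varepsilon^{-2}\|w_{i,l}\|$ for $i\in I_l$. Together with \eqref{standing}, this gives \eqref{near}.
\end{proof}

\begin{lemma}\label{lem:opial}
If $\{\|x_k-z\|\}$ converges for each $z$ in a dense subset of $F$, then $\max_id(x_k,C_i)\to0$ and $\{x_k\}$ converges weakly to a point of $F$.
\end{lemma}
\begin{proof}
The sequence $\{x_k\}$ is bounded and, by density, $\{\|x_k-z\|\}$ converges for all $z\in F$. By \eqref{window}, $L_k\to0$. By \eqref{near}, $\max_id(x_k,C_i)\to0$, so all weak cluster points lie in $F$. If $z$ and $z'$ are two of them, then $\{\langle x_k,z-z'\rangle\}$ converges, which forces $z=z'$.
\end{proof}

\subsection{Normals near a flat piece of a convex set}
Let $A\subset\mathbb R^n$ be closed and convex, and let $M$ be a linear subspace with $M\cap B(0,\rho)\subset A$ for some $\rho>0$. For $t,R>0$, define
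\begin{equation}\label{omega}
 \omega_A(t,R):=\sup\big\{-\langle w,u\rangle\colon p\in A,\ w\in N_A(p),\ \|w\|\leq1,\ u\in M\cap B(0,R),\ \|p-u\|\leq t\big\}.
\end{equation}
This number measures how strongly a projection onto $A$, made within distance $t$ of $M$, can push away from the origin along $M$. It is nonnegative and nondecreasing in both variables. The next lemma shows that it cannot be comparable to $t$ on too many dyadic scales.

\begin{lemma}\label{lem:drift}
\begin{enumerate}[(i)]
\item If $A$ coincides with a closed convex cone in a neighborhood of $0$, then there is $t_0>0$ such that $\omega_A(t,R)=0$ for all $t\leq t_0$ and all $R$.
\item If $M$ has codimension $D\geq2$, then there is a constant $c_D$, depending only on $D$, such that
\begin{equation}\label{drift}
 \sum_{j\in\mathbb Z\colon 2^{-j}\leq\rho/2}\big(2^j\omega_A(2^{-j},R)\big)^{D/2}\leq c_D\log(2+R/\rho)\qquad\text{for all }R>0.
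\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $P$ be the orthogonal projection onto $M^\perp$ and let $h(w):=\sup_{a\in A}\langle w,a\rangle$. Since $M\cap B(0,\rho)\subset A$, we have
\begin{equation}\label{hM}
 \rho\|P_M(w)\|\leq h(w)\qquad\text{for all }w\in\mathbb R^n.
\end{equation}
Let $t\leq\rho/2$, let $p,w,u$ be as in \eqref{omega} and put $v:=Pp$. Then $\|v\|\leq t$, $\|P_M(p)-u\|\leq t$ and $h(w)=\langle w,p\rangle$. By \eqref{hM},
\begin{equation}\label{wv}
 \langle w,v\rangle=h(w)-\langle w,P_M(p)-u\rangle-\langle w,u\rangle\geq\tfrac12h(w)-\langle w,u\rangle .
\end{equation}

\step{1} We prove (i). Suppose that $A$ coincides with the closed convex cone $T$ on $B(0,\delta)$. Then $A\subset T$ and $M\subset T$, so $v=p-P_M(p)\in T$. If also $t\leq\delta/2$, then $2v\in A$ and thus $\langle w,v\rangle\leq\frac12h(w)$. By \eqref{wv}, $-\langle w,u\rangle\leq0$.

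\step{2} Let $D\geq2$. For $b>0$ and $g\in M^\perp$, define
\[
 \psi_b(g):=\sup\{\langle w',g\rangle\colon\|Pw'\|\leq1,\ h(w')\leq b\},\qquad
 \Phi(b):=\int_{M^\perp\cap B(0,9)}\psi_b(g)\,dg .
\]
The function $\psi_b$ is convex, is nondecreasing in $b$ and satisfies $0\leq\psi_b(g)\leq\|g\|$. Hence $\Phi$ is nonnegative, nondecreasing and bounded by a constant depending only on $D$. Put $\eta:=1/(4+2R/\rho)$. We claim that if $-\langle w,u\rangle>0$, then there is a number $b$ such that
\begin{equation}\label{gain}
 -\langle w,u\rangle\leq b\leq t\qquad\text{and}\qquad\Phi(2b)-\Phi(\eta b)\geq V_{D-2}\,(b/t)^{D/2},
\end{equation}
where $V_{D-2}$ is the volume of the unit ball of $\mathbb R^{D-2}$ and $V_0:=1$.

Indeed, \eqref{wv} shows that $v\neq0$ and $Pw\neq0$. Put $\tilde w:=w/\|Pw\|$ and $b:=\langle\tilde w,v\rangle$. Since $\|Pw\|\leq1$, inequality \eqref{wv} gives $-\langle w,u\rangle\leq b\leq t$ and $h(\tilde w)\leq2b$. Let $e:=v/\|v\|$ and $\sigma:=b/\|v\|\in[b/t,1]$. Then $P\tilde w=\sigma e+\sqrt{1-\sigma^2}\,e'$ for some unit vector $e'\in M^\perp$ orthogonal to $e$. If $h(w')\leq\eta b$, then by \eqref{hM},
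\[
 \langle w',v\rangle=\langle w',p\rangle-\langle w',P_M(p)\rangle\leq h(w')\Big(1+\frac{R+\rho}\rho\Big)\leq\frac b2,
\]
that is, $\langle w',e\rangle\leq\sigma/2$. Consider the vectors $g=\beta e+\beta'e'+\xi$, where $\beta\in[7,8]$, $\beta'\in[1,2]$, and $\xi\in M^\perp$ is orthogonal to $e$ and $e'$ with $\|\xi\|\leq\sqrt\sigma$. They form a subset of $M^\perp\cap B(0,9)$ of volume $V_{D-2}\,\sigma^{(D-2)/2}$. For each of them,
\begin{align*}
 \psi_{2b}(g)&\geq\langle\tilde w,g\rangle\geq\beta\sigma+\beta'-2\sigma,\\
 \psi_{\eta b}(g)&\leq\tfrac12\beta\sigma+\|\beta'e'+\xi\|\leq\tfrac12\beta\sigma+\beta'+\tfrac12\sigma.
\end{align*}
Thus $\psi_{2b}(g)-\psi_{\eta b}(g)\geq\sigma$ on this subset. The difference is nonnegative elsewhere, so \eqref{gain} follows.

\step{3} For each $j$ in \eqref{drift} with $\omega_A(2^{-j},R)>0$, Step 2 provides $b_j\in[\frac12\omega_A(2^{-j},R),2^{-j}]$ with
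\[
 \Phi(2b_j)-\Phi(\eta b_j)\geq V_{D-2}(2^jb_j)^{D/2}.
\]
For $l\in\mathbb Z$, let $G_l$ be the set of those $j$ for which $2^{-l-1}<b_j\leq2^{-l}$. All its elements satisfy $j\leq l$. If $G_l\neq\emptyset$ and $j^*:=\max G_l$, then
\[
 \sum_{j\in G_l}(2^jb_j)^{D/2}\leq2\,(2^{j^*-l})^{D/2}\leq2^{1+D/2}(2^{j^*}b_{j^*})^{D/2}\leq\frac{2^{1+D/2}}{V_{D-2}}\big(\Phi(2^{1-l})-\Phi(2^{-l-1-N})\big),
\]
where $N:=\lceil\log_2(1/\eta)\rceil$. The differences on the right telescope, and their sum over $l$ is at most $(N+2)\sup\Phi$. This proves \eqref{drift}.
\end{proof}

\subsection{Cutting off caps}
The following lemma supplies the configurations for which the exponent in \eqref{drift} is attained.

\begin{lemma}\label{lem:caps}
Let $3\leq n\leq\infty$, let $Y$ be a Hilbert space of dimension $n-2$ and let $q^*:=(n-1)/2$. There is $c\in(0,\frac1{40}]$ with the following property. For each positive sequence $\{\sigma_j\}_{j\geq1}$ of $\ell^{q^*}$-norm at most $c$, there are unit vectors $\theta_j\in Y$ and numbers $R_j\in[\frac1{20},\frac1{10}]$ such that
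\begin{equation}\label{caps}
 \langle\theta_i,\theta_j\rangle\geq\tfrac12,\qquad R_j\langle\theta_i,\theta_j\rangle\leq R_i-\sigma_i,\qquad R_{j+1}\leq R_j+\sigma_{j+1}\qquad\text{for all }i>j\geq1.
\end{equation}
\end{lemma}
\begin{proof}
If $n=\infty$, take an orthonormal sequence $e_0,e_1,\ldots$ and put $\theta_j:=(e_0+e_j)/\sqrt2$, $R_j:=\frac1{10}$.

Let $n<\infty$. Fix a unit vector $e\in Y$ and let $S:=\{y\colon\|y\|\leq\frac1{10},\ \langle y,e\rangle\geq\frac{\sqrt3}2\|y\|\}$. The angle between two nonzero elements of $S$ is at most $\pi/3$. Fix $J$ and put $S_J:=S$. For $j=J,J-1,\ldots,1$, let $R_j\theta_j$ be a point of $S_j$ of maximal norm $R_j$, and put
\[
 S_{j-1}:=S_j\cap\{y\colon\langle\theta_j,y\rangle\leq R_j-\sigma_j\}.
\]
The removed part lies in a cap of height $\sigma_j$ of the ball $B(0,R_j)$, hence in a cylinder of height $\sigma_j$ and radius $\sqrt{\sigma_j}$. Its volume is therefore at most $V_{n-3}\,\sigma_j^{q^*}$. If $c$ is small enough, independently of $J$, then the volume of each $S_j$ exceeds that of $\frac12S$. Thus, inductively, $R_j\geq\frac1{20}$ and $0\in S_{j-1}$.

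For $j<i\leq J$, the first inequality in \eqref{caps} holds by the choice of $S$. The second one holds because $R_j\theta_j\in S_j\subset S_{i-1}$, and the third one because $(R_{j+1}-\sigma_{j+1})\theta_{j+1}\in S_j$. All these conditions are closed, so a diagonal argument as $J\to\infty$ completes the proof.
\end{proof}

\section{Convergence}\label{sec:conv}
We first record the dimension-free result, which requires no regularity.

\begin{theorem}\label{thm:l2}
Let $\{x_k\}$ be defined by \eqref{method}--\eqref{standing} and assume that $\sum_kr_k^2<\infty$. Then $\{x_k\}$ converges weakly to a point of $F$. If $\{C_0,\ldots,C_m\}$ is boundedly regular, then it converges in norm.
\end{theorem}
\begin{proof}
By \eqref{onestep}, the sequence $\{\|x_k-z\|\}$ converges for each $z\in F$, so Lemma \ref{lem:opial} applies. Under bounded regularity, we also get $d(x_k,F)\to0$. By \eqref{onestep}, for all $l\geq k$,
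\[
 \|x_l-P_F(x_k)\|^2\leq d^2(x_k,F)+\tfrac4\varepsilon\sum_{j\geq k}r_j^2.
\]
Hence $\{x_k\}$ is a Cauchy sequence.
\end{proof}

In finite dimensions, the error terms in \eqref{onestep} need not be summable.

\begin{theorem}\label{thm:conv}
Let $\mathcal H=\mathbb R^n$, let $r_k\downarrow0$ and let $\{x_k\}$ be defined by \eqref{method}--\eqref{standing}. Assume that $\{C_0,\ldots,C_m\}$ is boundedly linearly regular, and let $D$ be the codimension of the affine hull of $F$. Assume that one of the following conditions holds:
\begin{enumerate}[(i)]
\item $F$ is a singleton or $D\leq1$.
\item Some point of $F$ lies in the relative interior of each nonpolyhedral set among $C_0,\ldots,C_m$. (In this case the regularity assumption is automatic by Lemma \ref{lem:BBL}.)
\item $D\geq2$ and $(S_q)$ holds with $q=D/(D-2)$, where $q=\infty$ for $D=2$.
\end{enumerate}
Then $\{x_k\}$ converges to a point of $F$.
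\end{theorem}
\begin{proof}
By Lemma \ref{lem:opial}, it suffices to show that $\{\|x_k-z\|\}$ converges for each $z\in\ri F$. After a translation, we may assume that $z=0$. Let $M$ be the linear span of $F$ and choose $\rho>0$ with $M\cap B(0,\rho)\subset F$. Write $x_k=u_k+v_k$, where $u_k\in M$ and $v_k\in M^\perp$. Put $\omega:=\sum_{i=0}^m\omega_{C_i}$; see \eqref{omega}.

\step{1} We show that there is $\gamma>0$ such that
\begin{equation}\label{vk}
 \|v_l\|\leq\gamma L_k\qquad\text{whenever }k\leq l\leq k+s.
\end{equation}
Since $F\subset M$, there is $\kappa>0$ such that $d(x,M)\leq\kappa\max_id(x,C_i)$ for $\|x\|\leq1$. For $\lambda\in(0,1]$ we have $d(\lambda x,M)=\lambda d(x,M)$ and, because $0\in C_i$, also $d(\lambda x,C_i)\leq\lambda d(x,C_i)$. Hence the same inequality holds for all $x\in\mathbb R^n$. Now \eqref{vk} follows from \eqref{near}, with $\gamma:=2\kappa\varepsilon^{-2}$.

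\step{2} Put $a:=\gamma^2c_2/c_1$ and
\[
 W_k:=\max\big\{\|u_k\|^2,\ \|x_k\|^2-ar_k^2\big\},\qquad\text{so that}\qquad0\leq\|x_k\|^2-W_k\leq ar_k^2.
\]
Call $k$ \emph{short} if $c_1L_k^2\leq(a+c_2)r_k^2$. Let $\Delta_k:=\max\{0,\|u_{k+s}\|^2-\|u_k\|^2\}$ if $k$ is short, and let $\Delta_k:=0$ otherwise. We claim that
\begin{equation}\label{lyap}
 W_{k+s}\leq W_k+a(r_k^2-r_{k+s}^2)+\Delta_k.
\end{equation}
It suffices to show that $\max\{\|u_{k+s}\|^2,\|x_{k+s}\|^2-ar_k^2\}\leq W_k+\Delta_k$.

If $k$ is short, then the first entry of this maximum is at most $\|u_k\|^2+\Delta_k$. If $k$ is not short, then \eqref{window} gives $\|u_{k+s}\|^2\leq\|x_{k+s}\|^2\leq\|x_k\|^2-ar_k^2\leq W_k$. It remains to consider the case where the second entry is the larger one. Then $\|v_{k+s}\|^2\geq ar_k^2$, so $c_1L_k^2\geq c_2r_k^2$ by \eqref{vk}. By \eqref{window}, $\|x_{k+s}\|\leq\|x_k\|$, and the second entry is at most $W_k$. This proves \eqref{lyap}.

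\step{3} We show that there is an integer $J\geq0$ such that
\begin{equation}\label{Delta}
 \Delta_k\leq2^Jr_k\,\omega(2^Jr_k,R)\qquad\text{whenever }\|x_k\|\leq R\text{ and }\|x_{k+s}\|\leq R.
\end{equation}
We may assume that $k$ is short. Put $u:=\frac12(u_k+u_{k+s})\in M\cap B(0,R)$. By \eqref{decomp},
\begin{equation}\label{udiff}
 \|u_{k+s}\|^2-\|u_k\|^2=2\langle x_{k+s}-x_k,u\rangle=-2\sum_{l=k}^{k+s-1}\ \sum_{i\in I_l\cup\{0\}}\langle w_{i,l},u\rangle.
\end{equation}
By \eqref{near} and \eqref{vk}, we have $\|p_{i,l}-u\|\leq(2\varepsilon^{-2}+\gamma)L_k$. Choose $J$ so that $(2\varepsilon^{-2}+\gamma)L_k\leq2^Jr_k$ for all short $k$. Then $-\langle w_{i,l},u\rangle\leq\|w_{i,l}\|\,\omega(2^Jr_k,R)$ by \eqref{omega}. Hence \eqref{udiff} is at most $2L_k\,\omega(2^Jr_k,R)$, which gives \eqref{Delta}.

\step{4} We show that there are $k_0$ and $c_3$ such that
\begin{equation}\label{total}
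 \sum_{k\geq k_0}2^Jr_k\,\omega(2^Jr_k,R)\leq c_3\log(2+R/\rho)\qquad\text{for all }R>0.
\end{equation}
If $F$ is a singleton, then $M=\{0\}$ and $\omega=0$. If $D\leq1$, then near the origin each $C_i$ coincides with $M$, with a half-space bounded by $M$, or with $\mathbb R^n$. Under (ii), let $z_0$ be the given point. Since $0\in\ri F$, we have $-\lambda z_0\in F$ for small $\lambda>0$, so $0\in\ri C_i$ for each nonpolyhedral $C_i$. Near the origin, such a set coincides with a subspace, while a polyhedral set coincides with a polyhedral cone. In all these cases, Lemma \ref{lem:drift}(i) shows that the left-hand side of \eqref{total} vanishes if $k_0$ is large enough.

Under (iii), choose $j_0\geq0$ with $2^{J-j_0}\leq\rho/2$ and $k_0$ with $r_{k_0}\leq2^{-j_0}$. The exponents $q$ and $D/2$ are conjugate. By \eqref{Ej}, H\"older's inequality and Lemma \ref{lem:drift}(ii), the left-hand side of \eqref{total} is at most
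\[
 4^J\sum_{j\geq j_0}E_j\,2^{j-J}\omega(2^{J-j},R)\leq4^J(m+1)\,\|\{E_j\}\|_q\,\big(c_D\log(2+R/\rho)\big)^{2/D}.
\]
The norm is finite by Lemma \ref{lem:dyadic}, and $2/D\leq1$. This proves \eqref{total}.

\step{5} Put $k_l:=k_0+ls$ and $R_l:=\max\{1,\|x_{k_0}\|,\ldots,\|x_{k_l}\|\}$. Summing \eqref{lyap} along $\{k_l\}$ and using \eqref{Delta} and \eqref{total}, we obtain
\[
 R_l^2\leq1+W_{k_0}+ar_{k_0}^2+c_3\log(2+R_l/\rho)\qquad\text{for all }l.
\]
Therefore $\{R_l\}$ is bounded, and then $\sum_l\Delta_{k_l}<\infty$. By \eqref{lyap}, the nonnegative sequence $\{W_{k_l}\}$ converges, and hence so does $\{\|x_{k_l}\|\}$. By \eqref{window}, $L_{k_l}\to0$. Since $\|x_k-x_{k_l}\|\leq L_{k_l}$ for $k_l\leq k\leq k_{l+1}$, the whole sequence $\{\|x_k\|\}$ converges.
\end{proof}

\begin{remark}
The proofs of Theorems \ref{thm:l2} and \ref{thm:conv} remain valid if the overrelaxation applied to $C_i$ at iteration $k$ is any number in $[0,r_k]$. Since $(S_q)$ is invariant under scaling, both theorems therefore also hold with the overrelaxation functionals $\varphi_i$ of \cite{KRZ21}, provided that these are bounded below on $\mathcal H$ by a positive constant.
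\end{remark}

\section{Divergence}\label{sec:div}
By the \emph{cyclic method} we mean \eqref{method} with $Q=\mathcal H$, $\alpha_k=1$ and $I_k=\{(k\bmod m)+1\}$. Its step for the set $C_i$ is $x_{k+1}=P_{C_i}(x_k)-r_k\nu_i(x_k)$. We put
\[
 q(3):=\infty,\qquad q(n):=\frac{n-1}{n-3}\quad(4\leq n<\infty),\qquad q(\infty):=1,
\]
so that \eqref{threshold} is condition $(S_{q(n)})$ for $n\geq3$.

\begin{theorem}\label{thm:div}
Let $3\leq n:=\dim\mathcal H\leq\infty$ and assume that $r_k\downarrow0$ does not satisfy $(S_{q(n)})$. Then there are a linearly regular family of seven closed and convex sets, whose intersection $F$ is a nondegenerate compact segment, and a trajectory $\{x_k\}$ of the cyclic method such that $d(x_k,F)\to0$ and every point of $F$ is a norm cluster point of $\{x_k\}$. In particular, $\{x_k\}$ is bounded and does not converge weakly.
\end{theorem}
\begin{proof}
By scaling, we may assume that $r_0\leq1$. We write $\mathcal H=\mathbb R\times Y\times\mathbb R$, with points $(u,y,t)$. For $k\in\{0,7,14,\ldots\}$, \emph{sweep} $k$ consists of the seven iterations leading from $x_k$ to $x_{k+7}$.

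In a typical sweep, the first four sets bring $y$ almost to zero and make $t$ comparable to $r_k$. The fifth set reads the size of $t$ and sends $y$ in a direction assigned to that size. In this direction the sixth set has a slightly tilted face, which moves $u$. The seventh set keeps $u$ in $[-1,1]$.

\step{1} We choose the parameters. By Lemma \ref{lem:dyadic}, there is $j_0\in\{0,\ldots,9\}$ such that $\{E_{j_0+10j}\}_{j\geq1}\notin\ell^{q(n)}$. The exponent conjugate to $q(n)$ is $q^*=(n-1)/2$. By the converse of H\"older's inequality, there is a nonnegative sequence $\{\sigma_j\}\in\ell^{q^*}$ with $\sum_j\sigma_jE_{j_0+10j}=\infty$. Replacing $\sigma_j$ by a small multiple of $\sum_l2^{-|j-l|}\sigma_l$, we may assume in addition that
\begin{equation}\label{slow}
 \sigma_j>0,\qquad\tfrac12\leq\sigma_{j+1}/\sigma_j\leq2,
\end{equation}
and that Lemma \ref{lem:caps} applies. Let $\theta_j$ and $R_j$ be given by that lemma, and note that $\sigma_j\leq\frac1{40}\leq R_j-\sigma_j$. Put
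\[
 \tau_j:=2^{-j_0-10j},\qquad\eta_j:=16^{-j},\qquad b_j:=\sigma_j\tau_j/16,\qquad j\geq1.
\]
Then $\tau_j=o(\eta_j)$ and $\tau_j=o(\sigma_j)$ as $j\to\infty$.

We say that sweep $k$ has \emph{level} $j$ if $\tau_j/2<r_k\leq\tau_j$. Such a sweep is \emph{good} if $r_k-r_{k+7}\leq\tau_j^2$. There are at least $\frac17\tau_j^{-2}E_{j_0+10j}-1$ sweeps of level $j$. At most $1/\tau_j$ of them are not good, because their decrements $r_k-r_{k+7}$ add up to at most $\tau_j$. Hence the number $G_j$ of good sweeps of level $j$ satisfies
\begin{equation}\label{diverge}
 \sum_{j\geq1}G_j\sigma_j\tau_j^2=\infty.
\end{equation}

\step{2} We define the sets. By the intermediate value theorem, there is $\phi\in(0,\pi/4)$ with
\begin{equation}\label{phi}
 \cos\phi\,(1+\cos\phi-\sin\phi)=1.
\end{equation}
Let $\mathcal J\subset\{1,2,\ldots\}$ and let $\zeta_i\in\{-1,1\}$, $i\in\mathcal J$. These will be chosen in Step 5. Put
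\begin{align*}
 C_1&:=\{t\leq0\},\qquad C_2:=\{t\geq0\},\qquad C_3:=\{y=0\},\qquad C_4:=\{\|y\|\cos\phi\leq t\sin\phi\},\\
 C_5&:=\{\langle\theta_i,y\rangle\geq\eta_i(t-\tau_i/8)\text{ for all }i\geq1\},\\
 C_6&:=\{\langle\theta_i,y\rangle\leq(R_i-\sigma_i)t+b_i(2+\zeta_iu)\text{ for all }i\in\mathcal J\},\\
 C_7&:=\{|u|\leq1\}.
\end{align*}
These sets are closed and convex, and $F=[-1,1]\times\{0\}\times\{0\}$. They are linearly regular, since
\[
 d^2(x,F)=d^2(x,C_7)+\|y\|^2+t^2\leq3\max_id^2(x,C_i).
\]
We start at $x_0:=(0,0,1)$. Only the sixth and seventh iterations of a sweep can change $u$.

\step{3} We show by induction that every sweep starts with $|u|\leq1$ and $t>0$. Suppose that this is true of sweep $k$, and put $z:=(u,0,0)\in F$. After the first three iterations, we have
\begin{equation}\label{reset}
 t=r_{k+1}\qquad\text{and}\qquad\|y\|\in\{0,r_{k+2}\}.
\end{equation}
An iteration from $x$ with overrelaxation $r$ has length at most $\|x-z\|+r$, and it increases the distance to $z$ by at most $r$. Consequently,
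\begin{equation}\label{six}
 \text{iterations 4--7 have length at most $6r_{k+1}$, and their points and projections lie in $B(z,6r_{k+1})$.}
\end{equation}
In the same way, the fifth iteration has length at most $4r_{k+1}$.

The vector $(0,0,1)$ is a recession direction of $C_4$, $C_6$ and $C_7$, so these sets never decrease $t$. By \eqref{caps}, the vector $(0,\theta_1/8,1)$ is a recession direction of $C_5$, so the $t$-component of each unit normal of $C_5$ is at most $\frac18$. Thus $t\geq r_{k+1}/2>0$ at the end of the sweep. Since $r_{k+6}\leq1$, the seventh iteration leaves $|u|\leq1$. This completes the induction. The same estimates show that
\begin{equation}\label{asreg}
 d(x_k,F)\to0\qquad\text{and}\qquad\|x_{k+1}-x_k\|\to0.
\end{equation}

\step{4} We show that there is $j_*$, independent of $\mathcal J$ and of the signs, such that
\begin{equation}\label{push}
 \text{in a good sweep of level $j\in\mathcal J$, $j\geq j_*$, iteration 6 increases $\zeta_ju$ by at least $\sigma_j\tau_j^2/64$.}
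\end{equation}
Let $k$ be a good sweep of level $j\in\mathcal J$, and write $r:=r_k$ and $\tau:=\tau_j$. All overrelaxations in the sweep equal $r+O(\tau^2)$. The estimates below hold for all large $j$, uniformly in the sweep, in $\mathcal J$ and in the signs.

\emph{The fourth iteration.} If $y=0$ in \eqref{reset}, then the point lies in $C_4$ and does not move. Otherwise, its distance to $C_4$ is $(\cos\phi-\sin\phi)r+O(\tau^2)>0$, and the unit normal is $(0,\cos\phi\;y/\|y\|,-\sin\phi)$. By \eqref{phi}, the iteration has length $r/\cos\phi+O(\tau^2)$. It therefore produces $\|y\|=O(\tau^2)$ and $t=(1+\tan\phi)r+O(\tau^2)$. In both cases, we arrive at a point with
\[
 \|y\|=O(\tau^2)\qquad\text{and}\qquad0.49\,\tau\leq t\leq2r.
\]

\emph{The fifth iteration.} This point violates the $j$-th inequality of $C_5$ by $\eta_j(t-\tau/8)+O(\tau^2)$. Since $\tau=o(\eta_j)$, its projection onto the corresponding half-space is $(u,y+\mu\theta_j,t-\mu\eta_j)$, where $\frac12\eta_jt\leq\mu\leq\eta_jt$. At this projection, the left-hand side of every inequality of $C_5$ is at least $\mu/2-\|y\|\geq\eta_jt/5$. The right-hand side is negative for $i<j$, because $t\leq2\tau<\tau_i/8$, and it is at most $\eta_jt/16$ for $i>j$. So the projection onto the half-space belongs to $C_5$, and hence it is the projection onto $C_5$. Adding the overrelaxation, we arrive at a point with $|u|\leq1$ and
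\[
 y=\xi\theta_j+y^\perp,\qquad y^\perp\perp\theta_j,\qquad\xi=r+o(\tau),\qquad\|y^\perp\|=O(\tau^2),\qquad0.48\,\tau\leq t\leq2r.
\]

\emph{The sixth iteration.} Since $(R_j-\sigma_j)t\leq r/5$ and $3b_j\leq r/100$, this point violates the $j$-th inequality of $C_6$ by an amount between $r/2$ and $2r$. The outer normal of that inequality is
\[
 a_j:=(-\zeta_jb_j,\ \theta_j,\ \sigma_j-R_j),\qquad1\leq\|a_j\|\leq2.
\]
Hence the projection $(u',y',t')$ onto the corresponding half-space satisfies $|u'|\leq\frac32$, $0.48\,\tau\leq t'\leq3\tau$ and $y'=\xi'\theta_j+y^\perp$, where
\[
 0\leq\xi'=(R_j-\sigma_j)t'+b_j(2+\zeta_ju')\leq(R_j-\sigma_j/2)t'.
\]
Moreover, $\|y^\perp\|\leq\sigma_jt'/4$, because $\tau=o(\sigma_j)$. We now check the other inequalities of $C_6$, noting that $b_i(2+\zeta_iu')\geq b_i/2$. For $i>j$, we get from \eqref{caps} that
\[
 \langle\theta_i,y'\rangle\leq(R_j-\sigma_j/2)\langle\theta_i,\theta_j\rangle t'+\sigma_jt'/4\leq R_j\langle\theta_i,\theta_j\rangle t'\leq(R_i-\sigma_i)t'.
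\]
For $i<j$, we use $\|y'\|\leq R_jt'$, \eqref{caps} and \eqref{slow} to get
\[
 \langle\theta_i,y'\rangle-(R_i-\sigma_i)t'\leq(\sigma_i+\ldots+\sigma_j)t'\leq2^{j-i+1}\sigma_i\cdot3\tau_j\leq\sigma_i\tau_i/32=b_i/2.
\]
Thus $(u',y',t')$ is the projection onto $C_6$. The iteration has direction $-a_j/\|a_j\|$ and length at least $r/4+r_{k+5}\geq\tau/2$. It therefore increases $\zeta_ju$ by at least $b_j\tau/4$, which proves \eqref{push}.

\step{5} We choose $\mathcal J$ and the signs. We take $\mathcal J:=\bigcup_{l\geq1}\mathcal J_l$, where $\mathcal J_l=\{j_l,\ldots,j_l'\}$ and $j_*\leq j_1\leq j_1'<j_2\leq j_2'<\ldots$, and we put $\zeta_j:=(-1)^l$ for $j\in\mathcal J_l$. Let $\mathcal K_l$ be the finite set of consecutive sweeps $k$ with $\tau_{j_l'}/2<r_k\leq\tau_{j_l}$. By \eqref{diverge}, we can choose $j_1',j_2,j_2',\ldots$ successively so that, for each $l$,
\begin{equation}\label{blocks}
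 \sum_{j\in\mathcal J_l}\frac{G_j\sigma_j\tau_j^2}{64}\geq4,\qquad6\tau_{j_{l+1}}\#\mathcal K_l\leq1,\qquad24\tau_{j_{l+1}}<\min_{i\leq j_l'}b_i.
\end{equation}

Consider any sweep in $\mathcal K_l$, and let $p$ be the projection onto $C_6$ computed in it. By \eqref{six} and the last condition in \eqref{blocks}, the finitely many inequalities of $C_6$ with $i<j_l$ are strict at $p$. All the other inequalities are preserved by moving in the direction $e:=((-1)^l,0,\tau_{j_{l+1}})$. This is clear for $i\in\mathcal J_l$, and for $i\geq j_{l+1}$ it follows from $b_i\leq(R_i-\sigma_i)\tau_{j_{l+1}}$. Hence $\langle\nu,e\rangle\leq0$ for each unit vector $\nu\in N_{C_6}(p)$, so the $u$-component of $(-1)^l\nu$ is at most $\tau_{j_{l+1}}$. By \eqref{six}, the sixth iteration decreases $(-1)^lu$ by at most $6\tau_{j_{l+1}}$.

Combining this with \eqref{push} and \eqref{blocks}, we see that the sixth iterations of the sweeps in $\mathcal K_l$ increase $(-1)^lu$ by at least $3$ in total. Since $|u|\leq1$ between sweeps, some seventh iteration in $\mathcal K_l$ must decrease $(-1)^lu$. This can only happen when $(-1)^lu>1$. As $l$ is arbitrary, the first coordinate of $x_k$ is greater than $1$ infinitely often and smaller than $-1$ infinitely often. In view of \eqref{asreg}, every point of $F$ is a norm cluster point of $\{x_k\}$.
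\end{proof}

\section{The Exact Threshold}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\mathcal H$ be a real Hilbert space of dimension $n\leq\infty$ and let $r_k\downarrow0$. The following statements are equivalent:
\begin{enumerate}[(i)]
\item For every consistent problem \eqref{cfp} in $\mathcal H$ with $\{Q,C_1,\ldots,C_m\}$ boundedly linearly regular, every sequence defined by \eqref{method}--\eqref{standing} converges in norm to a solution.
\item For every linearly regular family of seven closed and convex sets in $\mathcal H$ with nonempty intersection, every bounded trajectory of the cyclic method converges weakly.
\item The sequence $\{r_k\}$ satisfies \eqref{threshold}.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly, (i) implies (ii), and (ii) implies (iii) by Theorem \ref{thm:div}. Assume (iii). If $n=\infty$, then (i) follows from Theorem \ref{thm:l2}. Let $n<\infty$ and let $D$ be as in Theorem \ref{thm:conv}. If condition (i) of that theorem fails, then $2\leq D\leq n-1$. In this case $n\geq3$ and $q(n)\leq D/(D-2)$, so condition (iii) of that theorem holds by Lemma \ref{lem:dyadic}.
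\end{proof}

\begin{example}
Let $r_k:=(k+2)^{-1/2}(\log(k+2))^{-\beta}$, where $\beta\geq0$. Statement (i) of Theorem \ref{thm:main} holds for all such $\beta$ when $n\leq3$. For $4\leq n\leq\infty$, it holds if and only if
\[
 \beta>\frac12-\frac1{n-1}.
\]
\end{example}

Our last result extends \cite[Corollary 4.3]{KRZ21}, which requires an exponent greater than one, to the optimal range of exponents.

\begin{corollary}\label{cor:power}
Let $F\neq\emptyset$ and let $\{x_k\}$ be defined by \eqref{method}--\eqref{standing} with $r_k:=(k+1)^{-\beta}$, where $\beta>\frac12$. Then the following statements hold:
\begin{enumerate}[(i)]
\item The sequence $\{x_k\}$ converges weakly to a point of $F$.
\item It converges in norm if $\{Q,C_1,\ldots,C_m\}$ is boundedly regular.
\item It reaches $F$ in finitely many steps if $\interior(C)\cap Q\neq\emptyset$.
\end{enumerate}
For $0<\beta\leq\frac12$, statements (i) and (ii) fail in general in every space of dimension at least four.
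\end{corollary}
\begin{proof}
Statements (i) and (ii) follow from Theorem \ref{thm:l2}. For method \eqref{method}--\eqref{standing}, the result \cite[Theorem 3.1]{KRZ21} says that a bounded trajectory reaches $F$ if $\interior(C)\cap Q\neq\emptyset$ and $r_k/\lambda^k\to\infty$ for each $\lambda\in(0,1)$. This gives (iii), because the trajectory is bounded by (i). If $\beta\leq\frac12$, then $(S_q)$ fails for every $q<\infty$, and Theorem \ref{thm:div} applies.
\end{proof}

In particular, the sequences with $\frac12<\beta\leq1$ satisfy the classical condition $\sum_kr_k=\infty$ and still give weak convergence for every consistent problem. Whether \eqref{threshold} remains sufficient in $\mathbb R^n$ without bounded linear regularity is left open.

\end{document}
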